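\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\unit}{\mathrm{unit}}

\title{Optimal Dynamic Regret with Logarithmic Constraint Violations\\ from a Constant Number of Matrix--Vector Products per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization (OCO) with $K$ long-term, time-varying constraints $A_tx\le b_t$. As in saddle-point and virtual-queue methods, the matrices are accessed through matrix--vector products. Without the Slater condition, the known dynamic regret guarantees of such methods come with violations that are polynomial in the horizon $T$. We show that logarithmic violations suffice.

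Our main theorem concerns an arbitrary sequence of convex programs with a common constraint matrix. With fewer than seven products per program on average, a deterministic algorithm answers \emph{every} program with a cost no larger than its optimum, and the violation of each constraint, summed over any time interval, is $O(\log(KT))$. The answers can stand in for exact projections. This gives a parameter-free, Slater-free OCO algorithm with the optimal dynamic regret $O(\sqrt{T(1+V_x)})$ and violations $O(\log(KT)+V_A)$. Here $V_x$ is the path-length and $V_A$ is the variation of the matrices; the vectors $b_t$ may change arbitrarily.

For the sequence of programs we prove matching lower bounds for deterministic algorithms. The optimal violation is $\Theta(\log K)$ for a fixed matrix, and $\Theta(\log K+\sqrt{V_A\log K})$ for varying matrices with $K\ge T^2$. The Euclidean norm of the violation vector, in contrast, must grow as $\sqrt T$.
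\end{abstract}

\section{Introduction}

In OCO with long-term constraints, an agent may break a constraint in individual rounds as long as the accumulated violation stays small. The model was introduced to avoid projections onto complicated sets \cite{mahdavi}. It was later extended to time-varying constraints, which describe fluctuating demands in networks and data centers \cite{chen,cao}.

Liu, Wu, Huang and Fang \cite{liu} asked for sublinear dynamic regret and violations at the same time, with no Slater point and no prior knowledge of how fast the environment moves. Their virtual-queue algorithm has violations $O(\max\{\sqrt T,V_g\})$, where $V_g$ is the variation of the constraints. They reach $O(1)$ only under a strengthened Slater condition.

The term $\sqrt T$ is not caused by uncertainty about the future. An agent that projects exactly onto the last revealed feasible set has violations $O(1+V_g)$. The term arises because the algorithm touches the constraints only a few times per round. For affine constraints, which include both applications in \cite{liu}, we show that this restriction costs only a logarithm.

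\begin{table}[h]
\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{lccccc}
\toprule
Reference & Dynamic regret & Violations & Parameter-free & Slater-free & Products per round\\
\midrule
\cite{chen} & $O(\max\{V_xT^a,V_gT^a,T^{1-a}\})$ & $O(T^{1-a})$ & yes & no & $O(1)$\\
\cite{liu}, Thm.~1 & $O(\max\{\sqrt{TV_x},V_g\})$ & $O(\max\{\sqrt T,V_g\})$ & yes & yes & $O(1)^\dagger$\\
\cite{liu}, Thm.~1 & $O(\sqrt{TV_x})$ & $O(\max\{T^{3/4},V_g\})$ & yes & yes & $O(1)^\dagger$\\
\cite{liu}, Thm.~2 & $O(\sqrt T\max\{V_x,V_g\})$ & $O(1)$ & yes & no & $O(1)$\\
\cite{coldq} & $O(\sqrt{TV_x})$ & $O(V_g)$ & yes & yes & uses all of $A_t$\\
\midrule
Theorem~\ref{thm:oco} & $O(\sqrt{TV_x})$ & $O(\log(KT)+V_A)$ & yes & yes & $6.5$ on average\\
\bottomrule
\end{tabular}}
\caption{Guarantees for constraints $A_tx\le b_t$, with $V_x,V_g\ge1$. When only $b_t$ varies, $V_A=0$, while $V_g$ can be of order $T$. $^\dagger$Not counting the per-slot minimizers that enter the step sizes.}
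\end{table}

\subsection{Prior work}

\textbf{Time-invariant constraints.} Mahdavi, Jin and Yang \cite{mahdavi} obtained $O(\sqrt T)$ static regret and $O(T^{3/4})$ violations. Yu and Neely \cite{yuneely} reduced the violations to $O(1)$ under the Slater condition. That condition rules out equality constraints and systems running at full capacity.

\textbf{Time-varying constraints.} Dynamic regret was studied in \cite{chen,cao,liu}; see Table~1. Later work treats adversarial constraints without the Slater condition \cite{sinha,yulee,abdullah}, with violations polynomial in $T$. Guo et al.\ \cite{guo} and Wang, Yan and Liu \cite{coldq} obtain $O(1)$ violations for fixed constraints, and \cite{coldq} obtains $O(V_g)$ in general. These bounds even hold without cancellation between rounds. However, each round of these algorithms exactly minimizes a heavily weighted sum of the $K$ functions $[g_{t,k}]_+$. Like a projection, this step needs the whole constraint system.

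\textbf{Matrix--vector complexity.} Counting products with $A$ and $A^\top$ is the standard oracle model for linear constraints \cite{nemirovski}. Solving a single $\ell_2$-$\ell_1$ matrix game to accuracy $\epsilon$, which amounts to minimizing the largest violation over a ball, takes $\tilde\Theta(\epsilon^{-2/3})$ products deterministically. The lower bound is due to Kornowski and Shamir \cite{ks}, and the upper bound to Karmarkar, O'Carroll and Sidford \cite{kos2}. Solving each round separately to accuracy $1/T$ is therefore polynomially expensive.

The closest work in technique is \cite{kos1,kos2}. From it we take the idea of keeping a low-rank model of the matrix, so that each iteration either succeeds or improves the model. Those papers solve one game, and their amortization relies on controlling the total movement of the iterates. In a dynamic environment the solution can jump in every round. This leaves the following question: \emph{can a constant number of products per round do the work of exact constrained optimization, with almost no accumulated violation, however the objectives and right-hand sides move?} We show that it can.

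\subsection{Contributions}

\begin{itemize}
\item We give an algorithm that answers each of a sequence of linearly constrained convex programs with a cost no larger than the optimum. It uses $O(1)$ products per program on average. For a fixed matrix, its violations are logarithmic on every interval (Theorem~\ref{thm:main}). No Slater constant, condition number or dimension enters the bound.
\item We deduce optimal dynamic regret with violations $O(\log(KT)+V_A)$. The same violation bound holds together with interval regret bounds, and with $O(\log T)$ regret for strongly convex losses (Theorem~\ref{thm:oco}).
\item We prove that Theorem~\ref{thm:main} is optimal up to constants when $K\ge T^2$, and that it has no analogue for the Euclidean norm of the violations (Theorems~\ref{thm:lb1} and~\ref{thm:lb2}).
\item We give a variant that uses $O(\log t)$ products in round $t$ in the worst case (Theorem~\ref{thm:worst}).
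\end{itemize}

These are results on oracle complexity, in the same sense as \cite{ks,kos2}. Between products, the algorithm minimizes over the domain subject to one convex quadratic constraint, whose rank grows with time. We do not claim an improvement in running time.

\section{Problem setup}

\subsection{Formulation}

Norms are Euclidean. The constraint function of round $t$ is $g_t(x)=A_tx-b_t$, where $A_t\in\mathbb R^{K\times n}$ has rows $a_{t,1},\dots,a_{t,K}$. When $g_t$ is revealed, the agent receives $b_t$ and may request \emph{products} $A_tv$ or $A_t^\top v'$ for vectors of its choice. It has no other access to $A_t$.

\textbf{(P1) Online convex optimization.} In round $t$ the agent picks $x_t$ from a known set $\chi$. Then a loss $f_t$ and the constraint $g_t$ are revealed. Let $\F_t=\{x\in\chi:g_t(x)\le0\}$, and let $x_t^*$ minimize $f_t$ over $\F_t$. As in \cite{liu}, the metrics are
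\[
Regret=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad Vio_k=\sum_{t=1}^Tg_{t,k}(x_t),\quad k=1,\dots,K.
\]

\textbf{(P2) A sequence of programs.} In step $t$ the agent is given a set $\chi_t$, an objective $\phi_t$ and the constraint $g_t$. It then outputs $y_t\in\chi_t$. Here $\F_t=\{x\in\chi_t:g_t(x)\le0\}$ and $\OPT_t=\min_{\F_t}\phi_t$. We call $y_t$ \emph{dominant} if
\begin{equation}\label{eq:dom}
\phi_t(y_t)\le\phi_t\big(y_t+\theta(u-y_t)\big)\qquad\text{for all }u\in\F_t,\ \theta\in[0,1].
\end{equation}
A dominant point need not be feasible. It satisfies $\phi_t(y_t)\le\OPT_t$. If $\phi_t$ is differentiable, it also satisfies the optimality condition of an exact minimizer,
\begin{equation}\label{eq:vi}
\ip{\nabla\phi_t(y_t)}{u-y_t}\ge0\qquad\text{for all }u\in\F_t.
\end{equation}
We solve (P2) first and then apply it to (P1).

The environment is measured by the following quantities.
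\begin{itemize}
\item Path-length: $P[s,t]=\sum_{\tau=s+1}^t\|u_\tau-u_{\tau-1}\|$ for a comparator sequence $(u_\tau)$. For $u_\tau=x_\tau^*$ we write $V_x=P[1,T]$.
\item Matrix variation: $V_A[s,t]=\max_k\sum_{\tau=s+1}^t\|a_{\tau,k}-a_{\tau-1,k}\|$, and $V_A=V_A[1,T]$.
\item Function variations: $V_f=\sum_{t=2}^T\sup_\chi|f_t-f_{t-1}|$ and $V_g=\sum_{t=2}^T\sup_\chi\|g_t-g_{t-1}\|$.
\end{itemize}
If $\chi$ contains a ball of radius $r$, then $V_A\le V_g/r$. Unlike $V_g$, the quantity $V_A$ does not depend on the vectors $b_t$.

\subsection{Assumptions}

\begin{assumption}\label{as}
The agent knows positive constants $R$, $\rho$ and $G$ such that the following hold for all $t$.
\begin{itemize}
\item The sets $\chi$ and $\chi_t$ are compact and convex, with diameter at most $R$.
\item Every row of $A_t$ has norm at most $\rho$, and $\F_t\neq\emptyset$.
\item The objective $\phi_t$ is convex and continuous. The loss $f_t$ is convex, with subgradients of norm at most $G$ on $\chi$.
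\end{itemize}
\end{assumption}
The sets $\F_t$ may have empty interior and need not share a point. Our upper bounds hold for every input sequence, so the environment may be adaptive.

\section{Algorithm}

Algorithm~\ref{alg} keeps a weight $\lambda_k$ for each constraint and an explicit model $M$ of the matrix. The logarithm of $\lambda_k$ acts as a virtual queue. We write $\odot$ for the entrywise product and $\unit(v)=v/\|v\|$, with $\unit(0)$ an arbitrary unit vector. The residual $E=A_t-M$ is never formed: a product with $E$ costs one product with $A_t$. One pass through the loop is called a \emph{trial}.

\begin{algorithm}[h]
\caption{Model-based virtual queues (MVQ)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $0<\gamma\le1/(8\rho R)$, $\lambda=0\in\mathbb R^K$, $M=0\in\mathbb R^{K\times n}$.
\FOR{step $t=1,2,\dots$}
\STATE Pick any $o\in\chi_t$ and compute $A_to$. Set $\tilde b_k=\min\{b_{t,k},\ip{a_{t,k}}{o}+\rho R\}$ and $h(x)=\gamma(A_tx-\tilde b)$.
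\STATE Add $1/K$ to every $\lambda_k$.
\REPEAT
\STATE Compute $A_t^\top\lambda$. With $\hat h(x)=h(o)+\gamma M(x-o)$, this determines
\[
\Psi(x)=\textstyle\sum_k\lambda_k\big(h_k(x)+2\hat h_k(x)^2\big).
\]
\STATE Let $y$ minimize $\phi_t$ over $\{x\in\chi_t:\Psi(x)\le1\}$. If this set is empty, let $y$ minimize $\Psi$ over $\chi_t$.
\STATE Set $p=\hat h(y)$. Compute $r=E^\top(\lambda\odot p)$, $w=\unit(r)$ and $\zeta=Ew$.
\IF{$2\gamma^2R^2\sum_k\lambda_k\zeta_k^2\ge1$}
\STATE \emph{Reject}: $\lambda_k\leftarrow\lambda_k(1-8\gamma^2R^2\zeta_k^2)$ for all $k$.
\ELSE
\STATE \emph{Accept}: $y_t=y$. Reset $w=\unit(y-o)$ and $\zeta=Ew$, so that $h(y)=p+\gamma\|y-o\|\zeta$.
\STATE $\lambda_k\leftarrow\lambda_k\big(1+h_k(y)+2p_k^2\big)$ for all $k$.
\ENDIF
\STATE $M\leftarrow M+\zeta w^\top$. Rescale each row of $M$ with norm above $\rho$ to have norm $\rho$.
\UNTIL{the trial is accepted}
\ENDFOR
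\end{algorithmic}
\end{algorithm}

The function $\Psi$ is the drift of the Lyapunov function $\sum_k\lambda_k$. Its linear part is known exactly from one product, and its quadratic part comes from the model. Drift-plus-penalty methods add the drift to the objective. MVQ imposes it as a constraint, with a slack of one.

If the model is accurate, the slack puts $\F_t$ inside $\{\Psi\le1\}$, and $y$ is dominant. The accuracy of the model in all directions cannot be checked with few products. Lemma~\ref{lem:cert} shows that it is enough to check the single direction $r$.

The new step is the update after a rejection: \emph{each queue is shortened in proportion to what has just been learned about its row.} This pays for the failed trial, because it removes a constant amount of total weight. It also forgives little violation, because the squared errors of a fixed row sum to $O(\rho^2)$ over the entire run. Neither estimate depends on how the solutions or the weights move.

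The model update is the classical normalized least-mean-squares rule, applied to each row \cite{clw}. The update after an acceptance is related to multiplicative weights with second-order corrections \cite{prod,steinhardt}.

\section{Results}

We first analyze MVQ on (P2). We then turn to regret, to lower bounds, and to the worst-case cost of a step.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, MVQ has the following properties on (P2).
\begin{enumerate}
\item Every output $y_t$ is dominant. In particular, $\phi_t(y_t)\le\OPT_t$.
\item The first $t$ steps use at most $6.5\,t$ products.
\item For every constraint $k$ and all $s\le t$,
\begin{equation}\label{eq:main}
\sum_{\tau=s}^tg_{\tau,k}(y_\tau)\le\frac{\ln(2Kt)}{\gamma}+64\gamma\rho R^2\big(\rho+V_A[s,t]\big).
\end{equation}
\end{enumerate}
\end{theorem}

The default value $\gamma=1/(8\rho R)$ needs no knowledge of $T$ or of any variation. It turns the right side of \eqref{eq:main} into
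\begin{equation}\label{eq:default}
8\rho R\ln(2Kt)+8R\big(\rho+V_A[s,t]\big).
\end{equation}
If $T$ and a bound $V\ge V_A$ are known, put $\Lambda=\ln(2KT)$ and multiply the default value by $\min\{1,\sqrt{\Lambda/(1+V/\rho)}\}$. The right side of \eqref{eq:main} is then at most
\begin{equation}\label{eq:tuned}
16\rho R\max\Big\{\Lambda,\sqrt{\Lambda(1+V/\rho)}\Big\}.
\end{equation}

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
The proof uses five lemmas, which are proved in Appendix~\ref{app:main}. The first records the ranges of the quantities in a trial.

\begin{lemma}[Ranges]\label{lem:range}
In every trial of step $t$, we have $h\ge\gamma g_t$ on $\chi_t$ and $h\le0$ on $\F_t$. For all $k$, all $x\in\chi_t$ and all unit vectors $w$, the numbers $|h_k(x)|$, $|\hat h_k(x)|$ and $\gamma R|(Ew)_k|$ are at most $1/4$. The weights are positive throughout every trial.
\end{lemma}

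The second lemma shows that the test certifies dominance.

\begin{lemma}[Certificate]\label{lem:cert}
In every trial, with $\zeta$ as in line 8,
\[
\Psi(y)+\ip{\nabla\Psi(y)}{u-y}\le2\gamma^2R^2\sum_k\lambda_k\zeta_k^2\qquad\text{for all }u\in\F_t.
\]
If the trial is accepted, then $y$ is dominant.
\end{lemma}

The third lemma charges the rejections to the total weight.

\begin{lemma}[Total weight]\label{lem:mass}
Throughout the first $t$ steps, $\sum_k\lambda_k\le2t$. These steps contain at most $t/2$ rejections.
\end{lemma}

The last two lemmas follow a single constraint. In both, $\zeta$ is the vector used in the model update of line 15.

\begin{lemma}[Model errors]\label{lem:model}
For every $k$, the sum of $\zeta_k^2$ over all trials of steps $s,\dots,t$ is at most $4\rho(\rho+V_A[s,t])$.
\end{lemma}

\begin{lemma}[Virtual queues]\label{lem:queue}
A rejected trial changes $\ln\lambda_k$ by at least $-16\gamma^2R^2\zeta_k^2$. An accepted trial in step $\tau$ changes it by at least $\gamma g_{\tau,k}(y_\tau)-16\gamma^2R^2\zeta_k^2$.
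\end{lemma}

By Lemma~\ref{lem:mass} every step ends, and Lemma~\ref{lem:cert} gives part 1. Each trial uses three products in lines 6 and 8, and each step uses two more in lines 3 and 12. The first $t$ steps contain at most $1.5\,t$ trials, which gives part 2.

For part 3, we have $\lambda_k\ge1/K$ after line 4 of step $s$, and $\lambda_k\le2t$ at the end of step $t$. The later executions of line 4 only increase $\lambda_k$. Lemmas~\ref{lem:queue} and~\ref{lem:model} therefore give
\[
\ln(2Kt)\ge\gamma\sum_{\tau=s}^tg_{\tau,k}(y_\tau)-16\gamma^2R^2\cdot4\rho\big(\rho+V_A[s,t]\big).
\]
This is \eqref{eq:main}. \qed

\medskip
For a fixed matrix, the horizon can be removed from the bound.

\begin{corollary}\label{cor:fixed}
If $A_t$ is known to be constant, dominant outputs can be produced with at most $8t$ products in the first $t$ steps, and with violations at most $8\rho R(1+\ln(2K^2))$ on every interval.
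\end{corollary}
\begin{proof}
Run MVQ with the default $\gamma$ for $K$ steps, and use one more product per step to read one row. After that the matrix is known. Output exact minimizers over $\F_t$, which add no positive violation.
\end{proof}

\begin{remark}[Bounded memory]
After $t$ steps, $M$ has rank at most $1.5\,t$. Suppose that $M$ is reset to zero after every $B$ trials, so that $\Psi$ can be evaluated in time $O((K+n)B)$. Each reset adds at most $\rho^2$ to the bound of Lemma~\ref{lem:model}, and the other lemmas are unchanged. For a fixed matrix and tuned $\gamma$, the violations are then $O(\rho R(\Lambda+\sqrt{T\Lambda/B}))$. The familiar order $\sqrt T$ is the case $B=1$.
\end{remark}

\begin{remark}[Nonlinear constraints]
Theorem~\ref{thm:main} also covers convex constraints $g_t(x)=A_t\varphi(x)-b_t$ with a known continuous feature map $\varphi$, such as convex quadratics. Apply it on the convex hull of $\{(x,\varphi(x)):x\in\chi_t\}$, with $R$ bounding the diameter of this hull. By Jensen's inequality, every point $(x,v)$ of the hull satisfies $g_t(x)\le A_tv-b_t$.
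\end{remark}

\subsection{Dynamic regret}

To solve (P1), we run step $t$ of MVQ at the end of round $t$, with $\chi_t=\chi$ and the default $\gamma$, and play $x_{t+1}=y_t$. It remains to choose $\phi_t$. Let $\nabla_t$ be a subgradient of $f_t$ at $x_t$.

The first choice wraps an arbitrary online linear optimization algorithm $\mathcal B$ on $\chi$, using the surrogate gradients of Cutkosky \cite{cutkosky}. Let $z_t$ be the point that $\mathcal B$ proposes for round $t$, and let $x_1=z_1$. Put $\nu_t=\unit(z_t-x_t)$ if $z_t\ne x_t$, and $\nu_t=0$ otherwise. After round $t$, give $\mathcal B$ the loss vector $c_t$, receive $z_{t+1}$, and use the objective $\phi_t$, where
\begin{equation}\label{eq:wrap}
c_t=\nabla_t+[-\ip{\nabla_t}{\nu_t}]_+\,\nu_t,\qquad\phi_t(x)=\|x-z_{t+1}\|^2.
\end{equation}

\begin{theorem}\label{thm:oco}
Under Assumption~\ref{as}, the first $t$ rounds use at most $6.5\,t$ products, and for all $k$ and $s\le t$,
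\begin{equation}\label{eq:ocovio}
\sum_{\tau=s}^tg_{\tau,k}(x_\tau)\le8\rho R\ln(2Kt)+9R\big(\rho+V_A[s,t]\big).
\end{equation}
The regret is bounded as follows.
\begin{itemize}
\item (Case 1) With \eqref{eq:wrap}, we have $\|c_t\|\le G$. For all $s\le t$ and all comparators $u_\tau\in\F_\tau$,
\[
\sum_{\tau=s}^t\big(f_\tau(x_\tau)-f_\tau(u_\tau)\big)\le\sum_{\tau=s+1}^t\ip{c_\tau}{z_\tau-u_{\tau-1}}+G\big(R+P[s,t]\big).
\]
\item (Case 2) If the losses are $\mu$-strongly convex and $\phi_t(x)=\ip{\nabla_t}{x}+\frac{\mu t}2\|x-x_t\|^2$, then the regret against every fixed $u\in\bigcap_t\F_t$ is at most $\frac{G^2}{2\mu}(1+\ln T)$.
\item (Case 3) If $\phi_t=f_t$, then $Regret\le GR+2V_f$.
\end{itemize}
\end{theorem}

For Case 1, take $\mathcal B$ to be the algorithm Ader \cite{ader}. Given $T$, and for linear losses of norm at most $G$, it has regret $O(G\sqrt{TR(R+P)})$ against every sequence in $\chi$ of path-length $P$, without knowing $P$. This order is optimal already without constraints \cite{ader}. Apply the bound to the sequence $(z_1,x_1^*,\dots,x_{T-1}^*)$ and use $V_x\le RT$. The result is
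\[
Regret=O\Big(G\sqrt{TR(R+V_x)}\Big),\qquad Vio_k=O\big(\rho R\log(2KT)+RV_A\big).
\]
The algorithm uses one loss gradient per round and never computes a per-slot minimizer. For a fixed matrix, Corollary~\ref{cor:fixed} makes the violations $O(\rho R\log(2K))$, independently of $T$.

Other guarantees transfer in the same way. For $G=R=1$, the algorithm AOA \cite{aoa} has regret $O(\sqrt{(t-s+1)(\log(2t)+P[s,t])})$ on every interval $[s,t]$. By Case 1, so does its constrained version.

The term $V_A$ in \eqref{eq:ocovio} cannot be avoided, even with unlimited computation. On $\chi=[-1,1]$, take $g_t(x)=\delta(1+\sigma_tx)$ with independent random signs $\sigma_t$. Every algorithm has expected violation $\delta T$, while $V_A\le2\delta T$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:oco}.}
The count of products is part 2 of Theorem~\ref{thm:main}. Since the constraints are affine,
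\[
\sum_{\tau=s}^tg_{\tau,k}(x_\tau)=g_{t,k}(x_s)+\sum_{\tau=s}^{t-1}g_{\tau,k}(y_\tau)+\sum_{\tau=s+1}^t\ip{a_{\tau,k}-a_{\tau-1,k}}{x_\tau-x_s}.
\]
The first term is at most $\rho R$, because $\F_t\ne\emptyset$. The second is bounded by \eqref{eq:default}, and the third by $RV_A[s,t]$. This proves \eqref{eq:ocovio}.

\textbf{Case 1.} The vector $c_\tau$ is either $\nabla_\tau$ or its projection onto $\nu_\tau^\perp$. Hence $\|c_\tau\|\le G$, and in both cases $\ip{c_\tau}{z_\tau-x_\tau}\ge0$. For $\tau\ge2$, inequality \eqref{eq:vi} gives $\ip{\nu_\tau}{x_\tau-u_{\tau-1}}\ge0$. Therefore
\[
\ip{c_\tau}{z_\tau-u_{\tau-1}}\ge\ip{c_\tau}{x_\tau-u_{\tau-1}}\ge\ip{\nabla_\tau}{x_\tau-u_{\tau-1}}\ge f_\tau(x_\tau)-f_\tau(u_\tau)-G\|u_\tau-u_{\tau-1}\|.
\]
Sum over $\tau=s+1,\dots,t$, and bound the regret of round $s$ by $GR$.

\textbf{Case 2.} By \eqref{eq:vi}, $\ip{\nabla_t+\mu t(x_{t+1}-x_t)}{u-x_{t+1}}\ge0$. As in \cite{hak}, expanding this and using strong convexity and Young's inequality gives
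\[
f_t(x_t)-f_t(u)\le\frac{\mu(t-1)}2\|x_t-u\|^2-\frac{\mu t}2\|x_{t+1}-u\|^2+\frac{G^2}{2\mu t}.
\]
Summing over $t$ gives the claim.

\textbf{Case 3.} Dominance gives $f_t(x_{t+1})\le f_t(x_t^*)$. Hence
\[
Regret\le f_1(x_1)-f_T(x_{T+1})+\sum_{t=2}^T\big(f_t(x_t)-f_{t-1}(x_t)\big)\le(GR+V_f)+V_f.
\]
This completes the proof. \qed

\subsection{Lower bounds}

In this subsection we consider deterministic algorithms for (P2) with $\rho=1$ and $R=2$. They may use unlimited memory and computation. The first theorem shows that the logarithm is necessary even when only $b_t$ varies.

\begin{theorem}\label{thm:lb1}
Let $m,T\ge1$ be integers, $K\ge4^{mT+1}$ and $n\ge2mT+2$. Suppose an algorithm uses at most $mt$ products in the first $t$ steps and always ensures $\phi_t(y_t)\le\OPT_t$. Then there is an instance on the unit ball, with a fixed matrix and a fixed linear objective, and a constraint $k$ such that
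\[
\sum_{t=1}^{T'}g_{t,k}(y_t)\ge\frac{T}{15\sqrt m}\qquad\text{for all }T'\ge T.
\]
\end{theorem}

The second theorem treats the matrix variation and the Euclidean norm. It holds even for algorithms whose total cost exceeds the optimum by a linear amount.

\begin{theorem}\label{thm:lb2}
Let $m,J,q,T\ge1$ be integers with $Jq\le T$, and let $K\ge39mT\,5^q$ and $n\ge13mT$. Suppose an algorithm uses at most $mT$ products in $T$ steps, and ensures $\sum_{t\le T}(\phi_t(y_t)-\OPT_t)\le T/10$ for linear objectives of unit norm. Then there are instances with $b_t=0$ and the following properties.
\begin{itemize}
\item (Case 1) The matrix changes at most $J-1$ times, and $\max_k\sum_{t\le T}g_{t,k}(y_t)\ge\sqrt{Jq}/(5000\,m^{3/2})$.
\item (Case 2) The matrix is fixed, its spectral norm is at most $\sqrt2$, and $\big\|[\sum_{t\le T}g_t(y_t)]_+\big\|\ge\sqrt T/(240\,m)$.
\end{itemize}
\end{theorem}

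Case 2 shows that Theorem~\ref{thm:main} cannot be proved by bounding the Euclidean norm of a queue vector, which is how the analyses of \cite{chen,yuneely,liu} proceed. Together, the two theorems determine the optimal violation.

\begin{corollary}\label{cor:minimax}
Fix $m\ge8$. Consider deterministic algorithms for (P2) that use at most $mt$ products in the first $t$ steps and always ensure $\phi_t(y_t)\le\OPT_t$. In the worst case over the dimension, and for large $K$ and $T$, the minimax value of $\max_k\sum_{t\le T}g_{t,k}(y_t)$ is
\begin{itemize}
\item $\Theta(\log K)$ for a fixed matrix, whenever $T\ge\ln K$;
\item $\Theta(\log K+\sqrt{V\log K})$ under the restriction $V_A\le V$, whenever $K\ge T^2$ and $T\ge(1+V)\ln K$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Corollary~\ref{cor:fixed} and \eqref{eq:tuned}. For the lower bounds, apply Theorem~\ref{thm:lb1} with $\lfloor(\log_4K-1)/m\rfloor$ in place of $T$. Then apply Theorem~\ref{thm:lb2} with $J=1+\lfloor V/2\rfloor$ and $q=\lfloor\log_5(K/(39mT))\rfloor$. Each change of the matrix adds at most $2$ to $V_A$, and $q=\Theta(\log K)$ when $K\ge T^2$.
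\end{proof}

Both theorems are proved in Appendix~\ref{app:lb}. The proofs use a chain of hidden directions revealed by a resisting oracle, in the manner of Nemirovski \cite{nemirovski}. Whether a profitable direction is feasible depends on the far end of the chain. The algorithm cannot reach that end in time, so it must use the direction.

\subsection{Worst-case number of products}

A single step of MVQ may contain many rejections. To prevent this, keep weight vectors $\lambda^{(1)},\lambda^{(2)},\dots$, all initially zero, and one common model $M$. In each step, after line 3, visit the levels $j=1,2,\dots$ in order. At level $j$, add $1/K$ to every entry of $\lambda^{(j)}$ and run one trial with $\lambda^{(j)}$. Stop at the first acceptance.

\begin{theorem}\label{thm:worst}
Under Assumption~\ref{as}, this variant outputs dominant points. It uses at most $5+3\log_2t$ products in step $t$, and at most $8t$ in the first $t$ steps. It satisfies \eqref{eq:main} with $(1+\log_2t)\ln(2Kt)$ in place of $\ln(2Kt)$.
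\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:worst}.}
Lemmas~\ref{lem:range}, \ref{lem:cert}, \ref{lem:model} and \ref{lem:queue} do not depend on which weight vector a trial uses. Let $n_j$ be the number of visits to level $j$ in the first $t$ steps. Level $j$ then has $n_{j+1}$ rejections. The proof of Lemma~\ref{lem:mass} shows that its total weight never exceeds $2n_j$, and that $4n_{j+1}\le2n_j$. Thus $n_j\le2^{1-j}t$. At most $1+\log_2t$ levels are used, and there are at most $2t$ trials. This gives both counts of products.

For the violations, fix a level that is visited during $[s,t]$. Its $k$-th weight is at least $1/K$ when its first trial in the interval begins, and at most $2t$ at the end. Sum Lemma~\ref{lem:queue} over the trials of each such level, add the results, and apply Lemma~\ref{lem:model} once to all trials together. \qed

\section{Applications}

We return to the network resource allocation problem of \cite{chen,liu}. There, $x_t$ is a vector of flows in a box $\chi$, the matrix $A$ is the node--link incidence matrix, and $d_t$ is the vector of arrivals. The physical queues start empty and obey $q_{t+1}=[q_t+Ax_t+d_t]_+$. Those papers relax the queue dynamics to the single long-term constraint $\sum_t(Ax_t+d_t)\le0$.

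Since Theorem~\ref{thm:oco} holds on every interval, it controls the queues themselves. Assume that the arrivals of each slot can be served within that slot, as the per-slot benchmark already requires. Unrolling the recursion and using $V_A=0$ gives
\[
q_{t+1,k}=\Big[\max_{s\le t}\sum_{\tau=s}^t(Ax_\tau+d_\tau)_k\Big]_+\le8\rho R\ln(2Kt)+9\rho R,
\]
where $K$ is the number of nodes and $\rho^2$ is the largest degree. The arrivals may jump in every slot and may lie on the boundary of the capacity region. In that regime $V_g$ can be linear in $T$ and the Slater condition fails. If the cost function is time-invariant, Case 3 also gives $Regret\le GR$.

\section{Conclusion and future work}

For affine long-term constraints, a constant number of matrix--vector products per round can replace exact constrained optimization. With a fixed matrix the price is a violation of order $\log K$, and this price is necessary for deterministic algorithms that match every per-slot optimum. Optimal dynamic regret with logarithmic violations follows, without the Slater condition.

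Three questions remain open. First, our lower bounds concern deterministic algorithms for (P2), and Theorem~\ref{thm:lb2} uses time-varying domains. Randomization, or the slack of a $\sqrt T$ regret bound on a fixed domain, might remove the logarithm. Second, we do not know whether logarithmic violations are possible with nearly linear memory. Third, it is open whether the logarithmic bound of Theorem~\ref{thm:main} can be attained with $O(1)$ products in every single step.

\appendix

\section{Proofs for Section 4.1}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:range}}
Since $\tilde b\le b_t$, we have $h\ge\gamma g_t$. Let $u\in\F_t$. Both $\ip{a_{t,k}}u\le b_{t,k}$ and $\ip{a_{t,k}}u\le\ip{a_{t,k}}o+\rho R$ hold, so $h(u)\le0$.

It follows that $h_k(o)\le h_k(u)+\gamma\rho R\le\gamma\rho R$. The definition of $\tilde b$ gives $h_k(o)\ge-\gamma\rho R$. The rows of $A_t$ and $M$ have norm at most $\rho$, so the rows of $E$ have norm at most $2\rho$. Each of the three numbers in the lemma is therefore at most $2\gamma\rho R\le1/4$.

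Consequently, the factor in line 10 is at least $1/2$, and the factor in line 13 is at least $3/4$. The weights are positive after line 4 and remain so. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}
Fix $u\in\F_t$ and let $\ell=\Psi(y)+\ip{\nabla\Psi(y)}{u-y}$. The maps $h$ and $\hat h$ are affine, and $\hat h(u)=h(u)-\gamma E(u-o)$. Hence
\begin{align*}
\ell&=\sum_k\lambda_k\big(h_k(u)+4p_k\hat h_k(u)-2p_k^2\big)\\
&=\sum_k\lambda_k(1+4p_k)h_k(u)+4\gamma\ip r{o-u}-2\sum_k\lambda_kp_k^2.
\end{align*}
By Lemma~\ref{lem:range}, $1+4p_k\ge0$ and $h_k(u)\le0$, so the first sum is nonpositive. Moreover, $\ip r{o-u}\le R\|r\|$ and $\|r\|=\ip rw=\sum_k\lambda_kp_k\zeta_k$. Thus
\[
\ell\le\sum_k\lambda_k\big(4\gamma Rp_k\zeta_k-2p_k^2\big)\le2\gamma^2R^2\sum_k\lambda_k\zeta_k^2.
\]

Now suppose that the trial is accepted, so that $\ell<1$. If the set in line 7 were empty, then $y$ would minimize $\Psi$ over $\chi_t$, and we would have $\ell\ge\Psi(y)>1$. So the set is nonempty and $\Psi(y)\le1$. Since $\Psi$ is quadratic,
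\[
\Psi\big(y+\theta(u-y)\big)=(1-\theta)\Psi(y)+\theta\ell+O(\theta^2)\le1-\theta(1-\ell)+O(\theta^2).
\]
For all small $\theta>0$, the point $y+\theta(u-y)$ therefore lies in the set over which $y$ minimizes $\phi_t$. The convex function $\theta\mapsto\phi_t(y+\theta(u-y))$ on $[0,1]$ thus has a local minimum at $0$, which is a global minimum. This is \eqref{eq:dom}. \qed

\subsection{Proof of Lemma~\ref{lem:mass}}
Line 4 adds $1$ to $\sum_k\lambda_k$. An accepted trial adds exactly $\Psi(y)$, which is at most $1$ by the previous proof. A rejected trial subtracts $8\gamma^2R^2\sum_k\lambda_k\zeta_k^2\ge4$. Hence, at any moment of the first $t$ steps at which $N$ rejections have occurred, $0\le\sum_k\lambda_k\le2t-4N$. \qed

\subsection{Proof of Lemma~\ref{lem:model}}
Let $m_k$ be the $k$-th row of $M$. During step $\tau$, let $e_k=a_{\tau,k}-m_k$, so that $\|e_k\|\le2\rho$.

Since $\zeta_k=\ip{e_k}w$, adding $\zeta w^\top$ to $M$ lowers $\|e_k\|^2$ by exactly $\zeta_k^2$. The rescaling projects $m_k$ onto a ball that contains $a_{\tau,k}$, so it does not increase $\|e_k\|$. Between steps $\tau-1$ and $\tau$, the quantity $\|e_k\|^2$ rises by at most $4\rho\|a_{\tau,k}-a_{\tau-1,k}\|$.

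It is at most $4\rho^2$ at the start of step $s$ and nonnegative at the end of step $t$. The claim follows by summing. \qed

\subsection{Proof of Lemma~\ref{lem:queue}}
We use $\ln(1-v)\ge-2v$ for $0\le v\le1/2$. For a rejected trial, take $v=8\gamma^2R^2\zeta_k^2$.

For an accepted trial, write $\eta=h_k(y)$ and $\delta=\eta-p_k$. Then $|\eta|\le1/4$ and $|\delta|\le\gamma R|\zeta_k|\le1/4$. We have
\[
\exp(\eta)\le1+\eta+\eta^2\le1+\eta+2p_k^2+2\delta^2.
\]
Since $\exp(\eta)\ge2/3$, it follows that
\[
1+\eta+2p_k^2\ge\exp(\eta)(1-3\delta^2)\ge\exp(\eta-6\delta^2).
\]
Finally, $\eta\ge\gamma g_{\tau,k}(y_\tau)$ by Lemma~\ref{lem:range}, and $6\delta^2\le16\gamma^2R^2\zeta_k^2$. \qed

\section{Proofs for Section 4.3}\label{app:lb}

We call $v$ the \emph{right argument} of a product $Av$, and $v'$ the \emph{left argument} of a product $A^\top v'$.

\subsection{Proof of Theorem~\ref{thm:lb1}}

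\textbf{Construction.} Let $N=mT$ and $\alpha=(2m+1)^{-1/2}$. Fix a unit vector $v_0$, and let $\phi_t(x)=-\ip{v_0}x$ on the unit ball. Set $S_0=\{1,\dots,K\}$ and $\sigma_0=\mathbf 1\in\mathbb R^K$. After seeing the argument of the $j$-th product, the adversary chooses:
\begin{itemize}
\item a unit vector $v_j$ orthogonal to $v_0,\dots,v_{j-1}$ and to all right arguments so far;
\item a vector $\sigma_j\in[-1,1]^K$, supported on $S_{j-1}$ and orthogonal to all left arguments so far, such that $S_j=\{k:\sigma_{j,k}=1\}$ has at least $(|S_{j-1}|-j)/2$ elements.
\end{itemize}
The vector $\sigma_j$ exists by the usual vertex-rounding argument of discrepancy theory. The section of the cube $[-1,1]^{S_{j-1}}$ by at most $j$ homogeneous equations has a vertex. At least $|S_{j-1}|-j$ coordinates of this vertex equal $\pm1$, and we take the vertex or its negative.

After step $T$, add dummy products with zero arguments until $j=N+1$. The dimension $n\ge2N+2$ suffices for all the choices. By induction $|S_j|\ge K2^{-j}-j$, so $S_{N+1}\ne\emptyset$. Define
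\[
A=\frac13\Big(\alpha\,\mathbf 1v_0^\top-\sum_{j=1}^{N+1}(\sigma_{j-1}-\sigma_j)v_j^\top\Big).
\]
For $1\le J\le N+1$, let $A^{(J)}$ be given by the same formula with $\sigma_j$ replaced by $0$ for all $j\ge J$.

For each $k$, the sequence $(\sigma_{j,k})_j$ consists of ones, then at most one other value $c\in[-1,1]$, then zeros. The same is true after truncation. Since $\alpha^2+(1-c)^2+c^2\le6$, all rows of $A$ and $A^{(J)}$ have norm at most $1$.

The difference $A-A^{(J)}$ is a combination of matrices $\sigma_iv_j^\top$ with $i,j\ge J$. Hence $A$ and $A^{(J)}$ give the same answers to the first $J$ products. The adversary answers the $j$-th product with $A^{(j)}$, which is already determined at that time. All answers are then consistent with $A$.

Suppose that $i$ products have been made before step $t\le T$. The adversary sets $b_{t,k}=0$ for $k\in S_i$ and $b_{t,k}=1$ otherwise. After step $T$ it keeps $b_t=b_T$. The origin is always feasible, so $\OPT_t\le0$, and hence $\ip{v_0}{y_t}\ge0$ for all $t$.

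\textbf{Steps with few products.} At least $T/2$ of the first $T$ steps use at most $2m$ products. Fix such a step $t$. Let $i$ be as above, and let $J-1$ be the number of products made by the end of the step. Then $i<J\le\min\{i+2m+1,N+1\}$.

Consider the instance with matrix $A^{(J)}$ and the same right-hand sides. On it the algorithm receives the same information through step $t$, so it outputs the same $y_t$. The point
\[
u=\frac1{\sqrt2}\Big(v_0+\alpha\sum_{j=i+1}^Jv_j\Big)
\]
lies in the unit ball and satisfies $A^{(J)}u=\frac{\alpha}{3\sqrt2}(\mathbf 1-\sigma_i)\le b_t$. The guarantee of the algorithm on this instance forces $\ip{v_0}{y_t}\ge1/\sqrt2$.

\textbf{The violation.} Take $k\in S_{N+1}$. The $k$-th row of $A$ is $\alpha v_0/3$, and $b_{t,k}=0$ for all $t$. So for $T'\ge T$,
\[
\sum_{t=1}^{T'}g_{t,k}(y_t)\ge\frac T2\cdot\frac\alpha{3\sqrt2}\ge\frac T{6\sqrt{6m}}\ge\frac T{15\sqrt m}.
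\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lb2}}

\textbf{Construction.} Let $L=10m$, $H=\lceil12mT/J\rceil$ and $d=3H$. Then $q\le d\le39mT/J$.

Define the cost of a step as $L+1$ plus the number of products made in it. The total cost is at most $12mT$. Divide time into phases, ending a phase after the step in which its cost reaches $H$. There are at most $J$ phases.

Step $t$ receives unit vectors $v_{t,0},\dots,v_{t,L}\in\mathbb R^n$, unit vectors $e_{t,1},\dots,e_{t,L+1}\in\mathbb R^d$, and a bit $\omega_t$. They define
\[
B_t=\frac12\Big(e_{t,1}(L^{-1/2}v_{t,0}-v_{t,1})^\top+\sum_{l=2}^Le_{t,l}(v_{t,l-1}-v_{t,l})^\top+\omega_te_{t,L+1}v_{t,L}^\top\Big).
\]
The constraint matrix throughout a phase is $WB$, where $B$ is the sum of the $B_t$ over that phase. The matrix $W\in\mathbb R^{K\times d}$ is fixed in advance, has rows of norm at most $1$, and is specified below. The objective and the domain are
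\[
\phi_t(x)=-\ip{v_{t,0}}x,\qquad\chi_t=\{x:\|x\|\le1,\ \ip{v_{s,0}}x=0\text{ for all }s<t\}.
\]

The vectors are chosen during the interaction, under two rules.
\begin{itemize}
\item A new $v$ is orthogonal to all earlier $v$'s, right arguments and outputs. These are fewer than $13mT$ vectors.
\item A new $e$ is orthogonal to the earlier $e$'s of its phase, and to $W^\top v'$ for every left argument $v'$ seen in the phase. It is also orthogonal to the single vector $\sum By_s$, summed over all steps $s$ of earlier phases, each with the matrix $B$ of its own phase. These are at most $H+2L+1<d$ vectors.
\end{itemize}
By these rules, $B$ is half the difference of two matrices of spectral norm at most $1$. So $\|B\|\le1$, and the rows of $WB$ have norm at most $1$. The origin is feasible in every step.

The timing is as follows. The adversary chooses $v_{t,0}$ at the start of step $t$. For $l\le L$, it chooses $e_{t,l}$ and $v_{t,l}$ after seeing the argument of the $l$-th product of the step. By orthogonality, the answer to this product depends only on vectors already chosen, and not on $\omega_t$.

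If an $(L+1)$-th product is requested, the step is called \emph{expensive}. The adversary then chooses $e_{t,L+1}$ and sets $\omega_t=1$, which determines all further answers in the step. Otherwise it waits for $y_t$, chooses the remaining vectors, and sets $\omega_t=1$ exactly when $\ip{v_{t,0}}{y_t}\ge1/4$.

\textbf{Many steps have $\omega_t=1$.} Suppose $\omega_t=0$. Then $u=(v_{t,0}+L^{-1/2}\sum_{l=1}^Lv_{t,l})/\sqrt2$ lies in $\chi_t$ and satisfies $Bu=0$. Hence $\phi_t(y_t)-\OPT_t\ge1/\sqrt2-1/4>0.45$. In every step, $\phi_t(y_t)-\OPT_t\ge-1$.

If a fraction $\beta$ of the steps have $\omega_t=1$, the guarantee of the algorithm gives $0.45(1-\beta)-\beta\le0.1$, so $\beta>0.24$. Fewer than $T/10$ steps are expensive. Therefore at least $T/8$ steps have both $\omega_t=1$ and $\ip{v_{t,0}}{y_t}\ge1/4$.

\textbf{The accumulated residual.} Fix such a step $t$, and let $Y$ be the sum of the outputs of its phase. Earlier outputs are orthogonal to $v_{t,0}$ by the first rule, and later ones by the definition of the domains. Thus
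\[
\sum_{l=1}^{L+1}\ip{e_{t,l}}{BY}=\frac{\ip{v_{t,0}}Y}{2\sqrt L}\ge\frac1{8\sqrt L}.
\]
By the Cauchy--Schwarz inequality, $\sum_l\ip{e_{t,l}}{BY}^2\ge1/(64L(L+1))\ge1/(7040m^2)$.

Let $Z\in\mathbb R^d$ be the sum of the vectors $BY$ over all phases. The $e$'s of a phase are orthonormal, and the contribution of each phase is orthogonal to the sum of the earlier ones. Hence
\[
\|Z\|^2\ge\frac T{8\cdot7040\,m^2},\qquad\text{so}\qquad\|Z\|\ge\frac{\sqrt T}{240\,m}.
\]
The vector of violations is $\sum_tg_t(y_t)=WZ$.

\textbf{Case 1.} Split the $d$ coordinates into $\lceil d/q\rceil\le2d/q$ groups of size at most $q$. In each group take a $1/2$-net of the unit sphere with at most $5^q$ points. Let the rows of $W$ be all these points, padded with zero rows. This is possible because $d\,5^q\le K$.

On some group, $Z$ has norm at least $\|Z\|\sqrt{q/(2d)}$. Some point of the net has inner product with $Z$ at least half of that. Therefore
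\[
\max_k(WZ)_k\ge\frac{\sqrt T}{480\,m}\sqrt{\frac{qJ}{78\,mT}}\ge\frac{\sqrt{Jq}}{5000\,m^{3/2}}.
\]

\textbf{Case 2.} Use the construction with $J=1$, and let $W$ consist of $I_d$, $-I_d$ and zero rows. Then $\|WB\|\le\sqrt2$ and $\|[WZ]_+\|=\|Z\|$. \qed

\end{document}
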